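# Stability of stochastic dominance constrained optimization models on the real line and beyond uniform dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dentcheva and Römisch proved a stability theorem for convex programs whose $k$th order dominance constraint is relaxed to a compact interval and satisfies a Slater condition. For compact decision sets, outcomes Lipschitz in the data and real $k\ge2$, we extend it to the unrelaxed constraint and to a weaker *quadratic dominance condition*. On the real line we use a transport distance adapted to the lower tail of the benchmark. Feasible sets and optimal values are then $\frac12$-Hölder stable under perturbations that preserve feasibility. For benchmarks generated by a decision, under further regularity and tail conditions, we obtain Lipschitz estimates on the real line without strict feasibility. All hypotheses are verified for portfolio models with Gaussian-smoothed bounded or Student-like returns whose benchmark does not have maximal mean.

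## 1. Introduction and contents

A dominance constraint requires a random outcome to be preferable to a benchmark for a whole class of utilities (Dentcheva–Ruszczyński 03). Since the distributions involved are known only approximately, one needs to know how the model reacts when they change.

The main stability theorem of (Dentcheva–Römisch 13) answers this question under two restrictions. The dominance inequalities are imposed only on a compact interval, and some decision satisfies them with a positive margin. This *uniform dominance condition* never holds on the real line. On an interval, the constant and the range of validity obtained from it deteriorate as the margin tends to zero.

Related estimates also rest on a Slater condition (Liu–Xu 13) or on metric regularity (Dentcheva–Henrion–Ruszczyński 07). Other work modifies the constraint (Kaňková–Omelčenko 18, Dentcheva–Yi 25) or proves qualitative consistency (Post–Karabatı–Arvanitis 18). The principle that uniform convexity can replace a Slater point, at the price of a Hölder exponent, is known in set-valued analysis (Balashov–Repovš 09, Theorem 3.1). Proposition 5 below is a version of it. Our Lipschitz estimates need an additional cancellation, given in Lemma 6.

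Under the general assumptions of Section 2 we prove the following.

- Under the quadratic dominance condition, a small feasible perturbation of size $d$ moves the feasible set and the optimal value by $O(d/\sqrt{\sigma+d})$, where $\sigma\ge0$ is the margin. This holds on intervals and on $\mathbb R$, and it contains the theorem of Dentcheva and Römisch.
- If the benchmark is also attainable, the unrelaxed model is Lipschitz stable even when $\sigma=0$. This holds in the Wasserstein distance $\ell_\nu$ if $k\ge3$ and the benchmark has a power tail of index $\nu>k-1$. It holds in $\ell_\infty$ for every $k\ge2$ under a hazard rate bound.
- For portfolio models with more than one feasible point, the order $\nu$ cannot be lowered. For portfolio models on intervals lying above the essential infimum of the benchmark, the new condition is necessary for $\frac12$-Hölder stability of the feasible set.

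Contents: the model (Section 2), metrics (3), the quadratic dominance condition (4), feasible sets (5), the main result (6) and its sharpness (7).

## 2. Models with stochastic dominance constraints

Let $k\ge2$ be real (Fishburn 80). Put $p=k-1$, $q=\min\{p,2\}$, $t_\pm=\max\{\pm t,0\}$ and $\phi(t)=t_+^p$. For $X\in\mathcal L_p$ let
$$N_X(\eta)=\|(\eta-X)_+\|_p,\qquad F_X^{(k)}(\eta)=N_X(\eta)^p/\Gamma(k).$$
The relation $X\succeq_{(k)}Y$ means $F_X^{(k)}\le F_Y^{(k)}$ on $\mathbb R$. We study
$$\min\{f(x):x\in D,\ F^{(k)}_{G(x,\xi)}(\eta)\le F_Y^{(k)}(\eta)\ \ \forall\eta\in I\},$$
where $I=[a,b]$ (the relaxed model) or $I=\mathbb R$ (the unrelaxed model).

**General assumptions.** The set $D\subset\mathbb R^m$ is convex and compact, with diameter $\Delta>0$. The function $f:\mathbb R^m\to\mathbb R$ is convex, with a Lipschitz constant $L_f\ge1$ on $D$. The vector $\xi$ takes values in a closed set $\Xi\subset\mathbb R^n$, and $\xi$ and $Y$ have finite $p$th moments. The same is required of perturbations $(\tilde\xi,\tilde Y)$. The function $G$ is continuous, concave in $x$, and
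$$|G(x,u)-G(x,\tilde u)|\le L_G\|u-\tilde u\|\qquad(x\in D,\ u,\tilde u\in\Xi).$$

We write $\mathcal X$, $v$ and $S$ for the feasible set, the optimal value and the solution set. A tilde marks the perturbed objects. Positive constants $c,C$ depend only on the unperturbed model, and $\asymp$ means equality up to such factors.

The benchmark is **attainable** if $Y=G(y,\xi)$ for some $y\in D$ and, for some $L'$,
$$|G(x,u)-G(y,u)-G(x,\tilde u)+G(y,\tilde u)|\le L'\|x-y\|\,\|u-\tilde u\|\qquad(x\in D,\ u,\tilde u\in\Xi).\tag{1}$$

In the **portfolio model**, $\Xi=\mathbb R^m$, $G(x,u)=\langle x,u\rangle$, and $\langle\mathbf e,x\rangle=1$ on $D$ for some vector $\mathbf e$. Then (1) holds, and no point of $D$ lies in $D_0:=\operatorname{span}(D-D)$.

## 3. Metrics associated to the benchmark

For $\alpha\in(0,1)$ consider the higher moment risk measure (Krokhmal 07)
$$\rho_\alpha(X)=\min_{\eta\in\mathbb R}\{N_X(\eta)/\alpha-\eta\}.$$
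It is law invariant, sublinear, nonincreasing and continuous on $(0,1)\times\mathcal L_p$, and $\rho_\alpha(X+t)=\rho_\alpha(X)-t$. By (Pichler 24, Theorem 4.3),
$$X\succeq_{(k)}Y\iff\rho_\alpha(X)\le\rho_\alpha(Y)\quad\forall\alpha\in(0,1).\tag{2}$$

The function $N_X$ is convex, $N_X(\eta)\ge(\eta-\mathbb EX)_+$, and $N_X(\eta)-\eta\to-\mathbb EX$ as $\eta\to\infty$. Hence the minimum is attained, exactly where $\alpha\in\partial N_X(\eta)$, and $\rho_\alpha(X)\downarrow-\mathbb EX$ as $\alpha\uparrow1$. If $X$ is unbounded below, then as $\alpha\downarrow0$ the minimizers tend to $-\infty$ and $\rho_\alpha(X)\to\infty$.

Put $V=1+Y_-$ and $w_\alpha=\rho_\alpha(-V)\ge1$. We use the norm of Marcinkiewicz type
$$\|Z\|_Y=\sup_\alpha\frac{\rho_\alpha(-|Z|)}{w_\alpha}.$$
By (2), $\|Z\|_Y\le t$ if and only if $-|Z|\succeq_{(k)}-tV$. Let $\ell_Y(\xi,\tilde\xi)$ be the infimum of this norm of $\|\xi-\tilde\xi\|$ over all couplings. The Wasserstein distances $\ell_j$, $1\le j\le\infty$, arise in the same way from $\|\cdot\|_j$. The size of a perturbation is
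$$d=\begin{cases}\ell_p(\xi,\tilde\xi)+\max_{I}|F_Y^{(k)}-F_{\tilde Y}^{(k)}|,&I=[a,b],\\ \ell_Y(\xi,\tilde\xi)+\ell_Y(Y,\tilde Y),&I=\mathbb R.\end{cases}$$
In the first case $d$ is at most the distance $d_k$ of (Dentcheva–Römisch 13).

Two tail conditions will be used.

**(P)** For some $\nu>p$, $\ \mathbb P(Y\le-t)\asymp t^{-\nu}$ for $t\ge1$.

**(H)** The function $M=N_Y^p$ has a positive derivative, and for some $\Lambda\ge1$
$$M'(\eta+t)\le e^{\Lambda(1+\eta_-)t}M'(\eta)\qquad(\eta\in\mathbb R,\ t\ge0).$$

For $k=2$, (H) bounds the reversed hazard rate of $Y$ by $\Lambda(1+\eta_-)$.

**Lemma 1.**

(i) $|\rho_\alpha(X+Z)-\rho_\alpha(X)|\le w_\alpha\|Z\|_Y$ and $\|Z\|_p/\|V\|_p\le\|Z\|_Y\le\|Z\|_\infty$.

(ii) $1+\rho_\alpha(Y)_+\le w_\alpha\le C(1+\rho_\alpha(Y)_+)$.

(iii) Under (P), $\|Z\|_Y\le C\|Z\|_\nu$, and hence $\ell_Y\le C\ell_\nu$.

*Proof.* (i) Sublinearity and monotonicity bound the difference by $\rho_\alpha(-|Z|)$, which is at most $\|Z\|_\infty$. The lower bound for the norm is the dominance inequality at $\eta=0$.

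(ii) We have $w_\alpha=1+\rho_\alpha(-Y_-)$, which gives the lower bound. For the upper bound we may assume $\mathbb P(Y<0)>0$. Let $\eta$ be a minimizer for $\rho_\alpha(Y)$, and note that $N_{-Y_-}=N_Y$ on $(-\infty,0]$. If $\eta\le0$, then $w_\alpha\le1+\rho_\alpha(Y)$. If $\eta>0$, then $\alpha\ge N_Y(0)-N_Y(-1)>0$, so $w_\alpha\le1+N_Y(0)/\alpha\le C$.

(iii) We have $\mathbb P(V>t)\ge ct^{-\nu}$ for $t\ge1$, and $V\ge1$. By Markov's inequality, $|Z|$ is stochastically smaller than $c^{-1/\nu}\|Z\|_\nu V$. ∎

## 4. Structure and the quadratic dominance condition

Both models have constraints of the form
$$g_i(x):=\mathcal R_i(G(x,\xi))-\mathcal R_i(Y)\le0\quad\text{for all }i.$$
For $I=[a,b]$ take $\mathcal R_\eta(X)=F_X^{(k)}(\eta)$, $\eta\in I$. For $I=\mathbb R$ take $\mathcal R_\alpha=\rho_\alpha/w_\alpha$, $\alpha\in(0,1)$. The weights $w_\alpha$ always refer to the unperturbed $Y$.

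The $\mathcal R_i$ are convex and nonincreasing. In the first case they are uniformly Lipschitz on bounded subsets of $\mathcal L_p$. In the second they are $1$-Lipschitz for $\|\cdot\|_Y$. Define
$$\gamma=\sup_i g_i,\qquad\sigma=-\min_D\gamma,\qquad\mathcal X_s=\{x\in D:\gamma(x)\le s\}.$$
The function $\gamma:D\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\mathcal X=\mathcal X_0$. We fix a minimizer $\bar x$ of $\gamma$.

**$k$th order quadratic dominance condition ($k$qdc).** The margin $\sigma$ is nonnegative, and there is $\kappa>0$ such that
$$\kappa\,(\operatorname{diam}\mathcal X_s)^2\le\sigma+s\qquad(s\ge0).$$

For $I=[a,b]$ the uniform dominance condition says that $\sigma>0$. A positive margin always implies $k$qdc, with $\kappa=\sigma/\Delta^2$. If $\sigma=0$, then $k$qdc forces $\mathcal X$ to be a singleton; Proposition 12 explains why. The next criterion produces $\kappa$ without any information on $\sigma$.

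**Lemma 2.** Let $y\in\mathcal X$ and $c>0$. Suppose that for all $s\ge0$ and $x\in\mathcal X_s$ some $z\in D$ satisfies $\gamma(z)\le s-c\|x-y\|^2$. Then $k$qdc holds with $\kappa=c/4$.

*Proof.* Since $\gamma(z)\ge-\sigma$, the set $\mathcal X_s$ lies in the ball of radius $\sqrt{(\sigma+s)/c}$ about $y$. ∎

We construct $z$ by the classical diversification argument. A point of $\mathcal X$ with no active threshold in $[a,b]$ already gives $\sigma>0$, so that case is omitted below.

**Proposition 3.** Let $I=[a,b]$ and $y\in\mathcal X$, and let $\eta_0$ be the smallest $\eta\in I$ with $g_\eta(y)=0$. Each of the following implies $k$qdc.

(i) $k>2$, and the projection $\Pi$ onto some interval $[a_1,a_2]$ with $a_2<\eta_0$ satisfies
$$\mathbb E|\Pi G(x,\xi)-\Pi G(y,\xi)|^2\ge c\|x-y\|^2\qquad(x\in D).$$

(ii) In the portfolio model, $k>2$ and $\mathbb P(\langle y,\xi\rangle<\eta_0,\ \langle h,\xi\rangle\ne0)>0$ for all $h\in D_0\setminus\{0\}$. This holds whenever $\xi$ has a density and $\mathbb P(Y<a)>0$.

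(iii) In the portfolio model, $k=2$ and $\xi$ has a continuous positive density.

*Proof.* Let $x\in\mathcal X_s$, $h=x-y$, $r=\|h\|>0$ and $z=(x+y)/2$. Put
$$J_\eta(u,u')=\tfrac12\phi(\eta-u)+\tfrac12\phi(\eta-u')-\phi\big(\eta-\tfrac{u+u'}2\big)\ge0 .$$
Concavity of $G$ gives
$$g_\eta(z)\le\tfrac s2+\tfrac12g_\eta(y)-\mathbb EJ_\eta(G(x,\xi),G(y,\xi))/\Gamma(k).\tag{3}$$
By Lemma 2 it suffices to bound the right side by $s-cr^2$.

(i) Fix $\eta_1\in(a_2,\eta_0)$. For $\eta\in I$ with $\eta\le\eta_1$, compactness gives $g_\eta(y)\le-c\le-cr^2/\Delta^2$. For $\eta\in[\eta_1,b]$ we have $\phi''(\eta-t)\ge c$ on $[a_1,a_2]$. Thus, for $u<u'$,
$$J_\eta(u,u')=\tfrac12\int_u^{u'}\min\{t-u,u'-t\}\,\phi''(\eta-t)\,dt\ge\tfrac c8|\Pi u-\Pi u'|^2 .$$
Insert these two bounds in (3).

(ii) Let $E_j=\{\|\xi\|\le j,\ \langle y,\xi\rangle\le\eta_0-2/j\}$. The kernels in $D_0$ of the forms $h\mapsto\mathbb E[\langle h,\xi\rangle^2\mathbf 1_{E_j}]$ decrease to $\{0\}$, so one of the forms is positive definite. For this $j$ take $[a_1,a_2]=[-j\|y\|-1/j,\ \eta_0-1/j]$. On $E_j$,
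$$|\Pi\langle x,\xi\rangle-\Pi\langle y,\xi\rangle|\ge\min\{|\langle h,\xi\rangle|,1/j\}\ge\min\{1,(j^2\Delta)^{-1}\}\,|\langle h,\xi\rangle| .$$
Hence (i) applies. For the last assertion note that $F^{(k)}_{\langle y,\xi\rangle}(\eta_0)=F_Y^{(k)}(\eta_0)>0$.

(iii) The angle between $y$ and $D_0$ is positive. Therefore the density of $(\langle y,\xi\rangle,\langle h,\xi\rangle/r)$ is at least $c$ on $[a,b+\Delta]\times[-3,-2]$, uniformly in $h$. With probability at least $cr/2$ this pair lies in $[\eta+r/2,\eta+r]\times[-3,-2]$. On that event $\eta-\langle y,\xi\rangle\le-r/2$ and $\eta-\langle x,\xi\rangle\ge r$, so $J_\eta\ge r/4$. ∎

On the real line we consider two classes of returns.

**(A)** $\xi=\zeta+\Sigma^{1/2}U$, where $\zeta$ is bounded, $U$ is an independent standard normal vector and $\Sigma$ is positive definite.

**(B)** $\xi$ has a density $\asymp(1+\|u\|)^{-m-\nu}$ on $\mathbb R^m$, where $\nu>p$.

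**Proposition 4.** Consider the portfolio model with $I=\mathbb R$ and $\xi$ of class (A) or (B). If $\mathcal X\ne\emptyset$ and $\mathbb E\langle x^+,\xi\rangle>\mathbb EY$ for some $x^+\in D$, then $k$qdc holds. The point $x^+$ need not be feasible. Moreover, every attainable benchmark satisfies (H), and in class (B) it also satisfies (P).

*Proof. Step 1: a Gaussian component.* In both classes we may write $\xi=\zeta+R\Sigma^{1/2}U$, with $(\zeta,R)$ independent of $U$, $R\ge0$ and $\mathbb P(R>0)>0$. In (A) take $R=1$. In (B) the law of $\xi$ is a mixture that gives positive weight to the spherical Student law with $\nu$ degrees of freedom, which is a normal scale mixture. Take $\Sigma$ to be the identity, $\zeta=0$ on that component and $R=0$ on the other.

Put $\varsigma(x)=\langle x,\Sigma x\rangle^{1/2}$ and $\Phi_\alpha(x,t)=\rho_\alpha(\langle x,\zeta\rangle+tRU_1)$. The function $\Phi_\alpha$ is jointly convex, and
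$$\rho_\alpha[x]:=\rho_\alpha(\langle x,\xi\rangle)=\Phi_\alpha(x,\varsigma(x)).$$
Fix $y\in\mathcal X$, and let $b_\alpha=1+\rho_\alpha[y]_+$ and $\chi_\alpha(x)=\rho_\alpha[x]-\Phi_\alpha(x,0)$. We claim that for each $\alpha_0<1$
$$\rho_\alpha[x]\le Cb_\alpha,\qquad\chi_\alpha(x)\ge cb_\alpha\qquad(x\in D,\ \alpha\le\alpha_0).\tag{4}$$

Strict conditional Jensen gives $N_{\langle x,\zeta\rangle}<N_{\langle x,\xi\rangle}$ everywhere. So $\chi$ is positive, and by continuity it suffices to prove (4) for small $\alpha$.

In (A) we have $|\Phi_\alpha(x,t)-t\rho_\alpha(U_1)|\le C$ for $t\ge0$, and $\rho_\alpha(U_1)\to\infty$ as $\alpha\downarrow0$. This gives (4).

In (B) the density of $X=\langle x,\xi\rangle$ is $\asymp(1+|t|)^{-1-\nu}$, uniformly in $x\in D$. Hence, for $\eta\le-1$,
$$N_X(\eta)\asymp|\eta|^{1-\nu/p},\qquad N_X'(\eta)\asymp|\eta|^{-\nu/p}.$$
For small $\alpha$ the minimizer $\eta$ therefore satisfies $\eta\le-1$ and $\rho_\alpha[x]\asymp N_X(\eta)/\alpha\asymp\alpha^{-p/\nu}$. The Student component contributes at least a fixed fraction of $N_X(\eta)^p$, so $N_{\langle x,\zeta\rangle}(\eta)\le(1-c)N_X(\eta)$. Thus $\chi_\alpha(x)\ge cN_X(\eta)/\alpha$, and (4) follows.

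*Step 2: the condition $k$qdc.* Since $\rho_\alpha[x^+]\downarrow-\mathbb E\langle x^+,\xi\rangle$ and $\rho_\alpha(Y)\ge-\mathbb EY$, there are $\alpha_0<1$ and $c_1>0$ such that $g_\alpha(x^+)\le-c_1$ for $\alpha\ge\alpha_0$. For $\alpha\le\alpha_0$, (4) and $b_\alpha\le w_\alpha$ give $g_\alpha(x^+)\le C_1$.

Let $x\in\mathcal X_s$, $r=\|x-y\|$ and $z=(x+y)/2$. The Hessian of $\varsigma$ at a point of $D$ degenerates only in the radial direction, which is not in $D_0$. By compactness,
$$\bar\varsigma:=\tfrac12(\varsigma(x)+\varsigma(y))\ge\varsigma(z)+cr^2 .$$
For $\alpha\le\alpha_0$, convexity and (4) yield
$$\tfrac12(\rho_\alpha[x]+\rho_\alpha[y])\ge\Phi_\alpha(z,\bar\varsigma)\ge\rho_\alpha[z]+\frac{\bar\varsigma-\varsigma(z)}{\varsigma(z)}\chi_\alpha(z)\ge\rho_\alpha[z]+cb_\alpha r^2 .$$
With $e_\alpha=\rho_\alpha(Y)-\rho_\alpha[y]\ge0$, this implies
$$w_\alpha g_\alpha(z)\le\tfrac s2w_\alpha-\tfrac12e_\alpha-cb_\alpha r^2.$$
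Lemma 1(ii) gives $w_\alpha\le C(b_\alpha+e_\alpha)$, and $r\le\Delta$. Hence $g_\alpha(z)\le s/2-c_2r^2$ for $\alpha\le\alpha_0$. For the other $\alpha$, convexity gives $g_\alpha(z)\le s/2$.

Choose $\beta>0$ with $\beta\Delta^2\le\frac12$ and $\beta C_1\le c_2/4$. The point $z'=z+\beta r^2(x^+-z)$ satisfies
$$\gamma(z')\le s/2-\min\{c_2/4,\ \beta c_1\}\,r^2,$$
and Lemma 2 applies.

*Step 3: the tail conditions.* For a standard normal variable with density $\varphi$ we have $M'(\eta)=p\int_0^\infty t^{p-1}\varphi(\eta-t)\,dt$. So $(\log M')'(\eta)=-\eta+\mu(\eta)$, where $\mu(\eta)$ is the mean of the law on $(0,\infty)$ with density proportional to $t^{p-1}e^{\eta t-t^2/2}$. Since $\mu$ is nondecreasing, $(\log M')'(\eta)\le\eta_-+\mu(0)$ for $\eta\le0$. The bound extends to $\eta>0$ because $M'$, a convolution of log-concave functions, is log-concave. Positive scaling and the addition of a bounded independent variable preserve (H). This settles class (A).

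The logarithm of a Student density is Lipschitz, so the corresponding ratio $M''/M'$ is bounded. Both $M'$ and $M''$ are integrals of the density against nonnegative kernels, except that $M''$ is the density itself when $p=1$. The ratio therefore stays bounded for comparable densities. This gives (H) in class (B), and (P) follows from the density bounds. ∎

## 5. Stability of feasible sets

Throughout this section $k$qdc holds. We start from the argument of (Robinson 75). If $s>0$ and $x\in\mathcal X_s$, then $x+\frac s{\sigma+s}(\bar x-x)$ is feasible. Hence
$$\operatorname{dist}(x,\mathcal X)\le\frac s{\sqrt{\kappa(\sigma+s)}}\qquad(x\in\mathcal X_s).\tag{5}$$
Let $d_{\rm H}$ denote the Pompeiu–Hausdorff distance.

**Proposition 5.** Let $\tilde\gamma\le\gamma+e$ and $\gamma\le\tilde\gamma+e$ on $D$, where $e>0$. If $e\le\sigma$, then $\tilde{\mathcal X}\ne\emptyset$. Whenever $\tilde{\mathcal X}\ne\emptyset$,
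$$d_{\rm H}(\mathcal X,\tilde{\mathcal X})\le\frac{2e}{\sqrt{\kappa(\sigma+e)}}.$$

*Proof.* Both sets lie in $\mathcal X_e$. If $e>\sigma$, the asserted bound exceeds $\sqrt{(\sigma+e)/\kappa}\ge\operatorname{diam}\mathcal X_e$.

Let $e\le\sigma$. Points of $\tilde{\mathcal X}$ are covered by (5). For $x\in\mathcal X$ the point $z=x+\frac e\sigma(\bar x-x)$ has $\gamma(z)\le-e$. So $z\in\tilde{\mathcal X}$, and $\|z-x\|\le e/\sqrt{\kappa\sigma}$ is within the bound. ∎

For an attainable benchmark, the outcome and the benchmark are perturbed together. The next lemma shows that, after a small step towards the benchmark, their common perturbation enters only through a second difference at the *unperturbed* $Y$. Put
$$T_i(Z)=\mathcal R_i(Y+Z)+\mathcal R_i(Y-Z)-2\mathcal R_i(Y)\ge0 .$$

**Lemma 6.** Let $X,Y,\tilde X,\tilde Y\in\mathcal L_p$ be defined on one probability space. Put $\delta=\tilde Y-Y$ and $\delta'=\tilde X-X-\delta$. For $\lambda\in(0,1)$ and $t=1-\lambda$,
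$$\begin{aligned}\mathcal R_i(t\tilde X+\lambda\tilde Y)-\mathcal R_i(\tilde Y)&\le t[\mathcal R_i(X+\delta')-\mathcal R_i(Y)]+\lambda T_i(\delta/\lambda),\\ \mathcal R_i(tX+\lambda Y)-\mathcal R_i(Y)&\le t[\mathcal R_i(\tilde X-\delta')-\mathcal R_i(\tilde Y)]+\lambda T_i(\delta/\lambda).\end{aligned}$$

*Proof.* The function $j(u)=\mathcal R_i(Y+u\delta)-\mathcal R_i(Y)$ is convex, $j(0)=0$, and $T_i(\delta/\lambda)=j(1/\lambda)+j(-1/\lambda)$. We have
$$t\tilde X+\lambda\tilde Y=t(X+\delta')+\lambda(Y+\delta/\lambda),\qquad tX+\lambda Y=t(\tilde X-\delta')+\lambda(Y-t\delta/\lambda).$$
By convexity, the two inequalities hold with their last terms replaced by $\lambda j(1/\lambda)-j(1)$ and $tj(1)+\lambda j(-t/\lambda)$, respectively. For the first, use $j(1)\ge-\lambda j(-1/\lambda)$. For the second, use $j(1)\le\lambda j(1/\lambda)$ and $j(-t/\lambda)\le tj(-1/\lambda)$, which bound it by $t\lambda T_i(\delta/\lambda)$. ∎

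**Lemma 7.** The following bounds are uniform in $i$.

(i) If $I=[a,b]$, then $T_i(Z)\le C\|Z\|_p^q$ for $\|Z\|_p\le L_G\Delta$.

(ii) If $I=\mathbb R$ and (P) holds, then $T_i(Z)\le C\|Z\|_Y^q$.

(iii) If $I=\mathbb R$ and (H) holds, then $T_i(Z)\le6\Lambda\|Z\|_\infty^2$.

*Proof.* For $h\ge0$ let $Q(A,h)=\phi(A+h)+\phi(A-h)-2\phi(A)$. It is nondecreasing in $h$. With $\phi'$ the right derivative,
$$Q(A,h)\le h[\phi'(A+h)-\phi'(A-h)]\le Ch^q(A_++h)^{p-q}.\tag{6}$$
Taking $A=\eta-Y$ and $h=|Z|$, and applying Hölder's inequality, proves (i).

For $I=\mathbb R$, fix $\alpha$ and a minimizer $\eta$ for $\rho_\alpha(Y)$. Put $A=\eta-Y$ and $N=N_Y(\eta)>0$. Use $\eta$ as a trial point for $\rho_\alpha(Y\pm Z)$. Concavity of $u\mapsto u^{1/p}$ then gives
$$w_\alpha T_\alpha(Z)\le\frac{\mathbb EQ(A,|Z|)}{p\alpha N^{p-1}}.\tag{7}$$

(ii) Let $\tau=\|Z\|_Y$. Since $T_\alpha(Z)\le2\tau$, we may assume $0<\tau\le\frac12$. Put $u=|Z|/\tau$. We claim that
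$$Q(A,\tau u)\le C\tau^q[\phi(A+2u)-\phi(A)].$$
The left side vanishes if $A\le-\tau u$. Otherwise $u$ and $A_++\tau u$ are both at most $2(A+u)$. Then (6) bounds the left side by $C\tau^qu(A+u)^{p-1}$, and the claim follows from $pu(A+u)^{p-1}\le\phi(A+2u)-\phi(A+u)$.

Let $W=Y-2u$. For every $\beta$ we have $\rho_\beta(W)\le\rho_\beta(Y)+2w_\beta\le3w_\beta$, so $N_W\le N_{-3V}$ by (2). The functions $N_{-3V}$ and $N_Y$ are positive and continuous. By (P), both are $\asymp|\eta|^{1-\nu/p}$ at $-\infty$, and both are $\asymp\eta$ at $+\infty$. Hence $N_Y\le N_W\le CN_Y$ on $\mathbb R$, and (7) yields
$$w_\alpha T_\alpha(Z)\le C\tau^q\,\frac{N_W(\eta)^p-N^p}{\alpha N^{p-1}}\le C\tau^q\,\frac{N_W(\eta)-N}\alpha .$$
If $\eta\le0$, the last fraction is at most $CN/\alpha\le C\rho_\alpha(Y)\le Cw_\alpha$. If $\eta>0$, it is bounded, because $\alpha\ge N_Y(0)-N_Y(-1)>0$ and $N_W(\eta)-N\le2\|u\|_p\le2\|V\|_p$.

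(iii) Let $h=\|Z\|_\infty$ and $\Lambda'=2\Lambda w_\alpha$. If $\Lambda'h>1$, then $w_\alpha T_\alpha(Z)\le2h\le2\Lambda'h^2$.

Otherwise $h\le1$. Since $\eta_-\le\rho_\alpha(Y)_+\le w_\alpha-1$, we have $\Lambda(1+(\eta-h)_-)\le\Lambda'$. Moreover $\alpha=N_Y'(\eta)$, so the denominator in (7) equals $M'(\eta)$. By (H),
$$w_\alpha T_\alpha(Z)\le\frac{h[M'(\eta+h)-M'(\eta-h)]}{M'(\eta)}\le2h\sinh(\Lambda'h)\le3\Lambda'h^2.\qquad∎$$

**Proposition 8.** Let $y\in\mathcal X\cap\tilde{\mathcal X}$ and $K,\theta>0$. Suppose that for all $x\in D$ and $\theta/\Delta\le\lambda\le\frac12$,
$$\tilde\gamma(x+\lambda(y-x))\le(1-\lambda)\gamma(x)+K\big(\theta\|x-y\|+\theta^2/\lambda\big),\tag{8}$$
and that the same holds with $\gamma$ and $\tilde\gamma$ exchanged. Then
$$d_{\rm H}(\mathcal X,\tilde{\mathcal X})\le(2+4K/\kappa)\,\theta .$$

*Proof.* Let $x\in\tilde{\mathcal X}$ and $r=\|x-y\|$. If $r\le2\theta$, the point $y$ is close enough. Otherwise take $\lambda=\theta/r$ and $z=x+\lambda(y-x)$. Then $\|z-x\|=\theta$ and $\gamma(z)\le s:=2K\theta r$. Both $z$ and $y$ lie in $\mathcal X_s$, and $\|z-y\|\ge r/2$. So $\sigma+s\ge\kappa r^2/4$, and (5) gives
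$$\operatorname{dist}(z,\mathcal X)\le2s/(\kappa r)=4K\theta/\kappa.$$

Conversely, let $x\in\mathcal X$ and now put $r=\operatorname{diam}\mathcal X$, so that $\sigma\ge\kappa r^2$. If $r\le(2+4K/\kappa)\theta$, the point $y$ is again close enough. Otherwise set $\tau=4K\theta/(\kappa r)<1$ and $\lambda=\theta/r<\frac12$. The point $x'=x+\tau(\bar x-x)$ lies in $\mathcal X$ and has $\gamma(x')\le-\tau\sigma\le-4K\theta r$. By (8), the point $z=x'+\lambda(y-x')$ satisfies
$$\tilde\gamma(z)\le-2K\theta r+2K\theta r=0.$$
Finally, $\|z-x\|\le(\tau+\lambda)r=(1+4K/\kappa)\theta$. ∎

## 6. Main stability result

As in (Dentcheva–Römisch 13), solution sets are compared through the growth function
$$\psi(\tau)=\inf\{f(x)-v:x\in\mathcal X,\ \operatorname{dist}(x,S)\ge\tau\}.$$
Put $\psi^{-1}(t)=\sup\{\tau\ge0:\psi(\tau)\le t\}$ and $\Psi(t)=t+\psi^{-1}(2t)$.

**Theorem 9.** Let $k\ge2$ be real, and let $I=[a,b]$ or $I=\mathbb R$. Suppose that the general assumptions hold, and that $k$qdc holds at $(\xi,Y)$ with constant $\kappa$ and margin $\sigma\ge0$. Then there is $K\ge1$, chosen without reference to $\kappa$ or $\sigma$, such that
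$$d_{\rm H}(\mathcal X,\tilde{\mathcal X})\le\omega,\qquad|v-\tilde v|\le L_f\,\omega,\qquad\sup_{x\in\tilde S}\operatorname{dist}(x,S)\le\Psi(L_f\,\omega)\tag{9}$$
in each of the following situations.

**(a) General benchmarks.** We have $d\le1$ and $\tilde{\mathcal X}\ne\emptyset$, the latter being automatic if $Kd\le\sigma$. Here
$$\omega=\frac{2Kd}{\sqrt{\kappa(\sigma+d)}}\qquad(\omega=0\text{ if }d=0).$$

**(b) Attainable benchmarks.** We have $Y=G(y,\xi)$ with (1), the perturbation $\tilde\xi$ is arbitrary, and $\tilde Y=G(y,\tilde\xi)$. Here $\omega=(2+\Delta+4K/\kappa)\,\theta$, where
$$\theta=\begin{cases}\ell_{k-1}(\xi,\tilde\xi)^{\min\{1,(k-1)/2\}}&\text{if }I=[a,b],\\ \ell_Y(\xi,\tilde\xi)^{\min\{1,(k-1)/2\}}&\text{if }I=\mathbb R\text{ and (P) holds},\\ \ell_\infty(\xi,\tilde\xi)&\text{if }I=\mathbb R\text{ and (H) holds}.\end{cases}$$

*Proof.* We first prove the estimate for the feasible sets.

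(a) Apply the Lipschitz properties of $G$ and of the $\mathcal R_i$ to nearly optimal couplings. This gives $|g_i-\tilde g_i|\le Kd$ on $D$ for all $i$. If $d=0$, the feasible sets coincide. Otherwise use Proposition 5 with $e=Kd\ge d$.

(b) Clearly $y\in\mathcal X\cap\tilde{\mathcal X}$. In the three cases let $(\|\cdot\|_*,q_*)$ be $(\|\cdot\|_p,q)$, $(\|\cdot\|_Y,q)$ and $(\|\cdot\|_\infty,2)$. Fix a coupling, let $\varepsilon$ be the $*$-norm of $\|\xi-\tilde\xi\|$, and put $\theta_0=\varepsilon^{q_*/2}$. It suffices to prove the bound with $\theta_0$ in place of $\theta$ and then take the infimum over couplings. Since $d_{\rm H}\le\Delta$, we may assume $0<\varepsilon\le1$, so that $\varepsilon\le\theta_0$.

Apply Lemma 6 to $X=G(x,\xi)$ and $\tilde X=G(x,\tilde\xi)$. The Lipschitz condition and (1) give
$$\|\delta\|_*\le L_G\varepsilon,\qquad\|\delta'\|_*\le L'\varepsilon\|x-y\|.$$
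Deleting $\delta'$ from the right sides in Lemma 6 therefore costs at most $C\theta_0\|x-y\|$. For $\theta_0/\Delta\le\lambda\le\frac12$ we have $\|\delta/\lambda\|_*\le L_G\Delta$, and Lemma 7 gives
$$\lambda T_i(\delta/\lambda)\le C\lambda^{1-q_*}\varepsilon^{q_*}\le C\theta_0^2/\lambda .$$
Let $z=x+\lambda(y-x)$. Since $G$ is concave and $\mathcal R_i$ is nonincreasing, the left sides in Lemma 6 are at least $\tilde g_i(z)$ and $g_i(z)$, respectively. Taking suprema over $i$ yields (8) and its counterpart. Proposition 8 now gives the bound on $d_{\rm H}$.

The other two estimates follow by the standard argument (Klatte 94, Rockafellar–Wets 98, Dentcheva–Römisch 13). Every solution of one problem lies within $\omega$ of a feasible point of the other, so $|v-\tilde v|\le L_f\omega$. For $\tilde x\in\tilde S$ choose $x\in\mathcal X$ with $\|x-\tilde x\|\le\omega$. Then
$$\psi(\operatorname{dist}(x,S))\le f(x)-v\le L_f\omega+\tilde v-v\le2L_f\omega .$$
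Hence $\operatorname{dist}(\tilde x,S)\le\omega+\psi^{-1}(2L_f\omega)\le\Psi(L_f\omega)$. ∎

For $I=[a,b]$ and $\sigma>0$, the choice $\kappa=\sigma/\Delta^2$ in (a) gives $\omega\le2K\Delta\,d_k/\sigma$. This is the theorem of Dentcheva and Römisch. For the unrelaxed model, Proposition 4 and Lemma 1(iii) give the following.

**Corollary 10.** In the portfolio model, let $\xi$ be of class (A) or (B), and let $y\in D$ not maximize the expected return over $D$. Consider
$$\min\{f(x):x\in D,\ \langle x,\xi\rangle\succeq_{(k)}\langle y,\xi\rangle\}$$
and the same problem with $\tilde\xi$ in place of $\xi$. There is $L$ such that, for every $\tilde\xi$ with finite $(k-1)$th moment, (9) holds with

- $\omega=L\,\ell_\infty(\xi,\tilde\xi)$ if $k\ge2$;
- $\omega=L\,\ell_\nu(\xi,\tilde\xi)$ if $k\ge3$ and $\xi$ is of class (B).

No portfolio other than $y$ is required to dominate the benchmark.

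## 7. Sharpness of the metric, the condition and the exponents

Under $k$qdc, noise with finite $\|\cdot\|_Y$ is controlled by Theorem 9(a) as long as it preserves feasibility. Noise outside this class destroys stability.

**Proposition 11.** Consider the portfolio model with $I=\mathbb R$, and let $x_0\ne x_1$ be feasible. Choose $h$ with $\langle h,x_0\rangle=0$ and $\langle h,x_1\rangle=-1$. Let $Z\ge0$ belong to $\mathcal L_p$, be independent of $\xi$ and satisfy $\|Z\|_Y=\infty$. Then, for every $\varepsilon>0$, the perturbation $(\xi+\varepsilon Zh,Y)$ is feasible and $d_{\rm H}(\mathcal X,\tilde{\mathcal X})\ge1/\|h\|$. For $f=\langle h,\cdot\rangle$ we also have $\tilde v-v\ge1$.

*Proof.* The vector $h$ exists because distinct points of $D$ are linearly independent. The point $x_0$ stays feasible. If $\langle h,x\rangle=-t<0$, conditional Jensen gives
$$\rho_\alpha(\langle x,\tilde\xi\rangle)\ge\varepsilon t\,\rho_\alpha(-Z)-\mathbb E\langle x,\xi\rangle .$$
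For some $\alpha$ this exceeds $w_\alpha\ge\rho_\alpha(Y)$. Hence $\langle h,\cdot\rangle\ge0$ on $\tilde{\mathcal X}$, which proves both claims. ∎

Under (P), let $j<\nu$. A Pareto variable $Z$ with index strictly between $\max\{j,p\}$ and $\nu$ lies in $\mathcal L_j$. It has $\|Z\|_Y=\infty$, since $N_{-Z}$ decays more slowly at $-\infty$ than every $N_{-tV}$. For attainable benchmarks in class (A), an exponential $Z$ does the same for every finite $j$. Taking $x_0=y$, we conclude that if $\mathcal X\ne\{y\}$ in Corollary 10, even continuity fails in $\ell_j$ for all $j<\nu$ in class (B), and for all $j<\infty$ in class (A).

**Proposition 12.** Consider the portfolio model with $I=[a,b]$, $\mathbb P(Y<a)>0$ and $\mathcal X\ne\emptyset$. Then $k$qdc holds if and only if, for some $L$, the bound $d_{\rm H}(\mathcal X,\tilde{\mathcal X})\le L\sqrt d$ holds for all feasible perturbations with sufficiently small $d$.

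*Proof.* One direction is Theorem 9(a). For the other we may assume $\sigma=0$. Put $\beta=F_Y^{(k)}(a)>0$ and $F_x=F^{(k)}_{\langle x,\xi\rangle}$.

Suppose that $x_0\ne x_1$ are feasible. Take $h$ as in Proposition 11 and the perturbation $(\xi+\varepsilon h,Y)$, for which $x_0$ stays feasible. The function $F_x$ is strictly increasing where it is positive. So a point $x\in\tilde{\mathcal X}$ with $\langle h,x\rangle<0$ would satisfy $F_x<F_Y^{(k)}$ on $I$, contrary to $\sigma=0$. Thus $d_{\rm H}\ge1/\|h\|$ for all $\varepsilon>0$, which is excluded. Hence $\mathcal X$ is a singleton.

Choose $a_0<a$ with $F_x(a_0)\le\beta/2$ for all $x\in D$. Let $s>0$, $x\in\mathcal X_s$ and $t=2s(b-a_0)/\beta$. If $F_x(\eta-t)>F_Y^{(k)}(\eta)$ for some $\eta\in I$, then $\eta-t>a_0$, and convexity gives the contradiction
$$s>F_x(\eta)-F_x(\eta-t)\ge t\,\frac{F_x(\eta-t)-F_x(a_0)}{\eta-t-a_0}\ge s .$$
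So all of $\mathcal X_s$ is feasible for $(\xi+t\mathbf e,Y)$. It follows that $\operatorname{diam}\mathcal X_s\le2L\sqrt{t\|\mathbf e\|}\le C\sqrt s$ for small $s$. For the remaining $s$ use $\operatorname{diam}\mathcal X_s\le\Delta$. ∎

**Example 13** (the exponents for $I=[a,b]$ are optimal). Take the portfolio model with $D=\{(1,\tau):|\tau|\le1\}$, $f=-\tau$, $y=(1,0)$, $Y=\xi_1$ and $I=[0,1]$. Let $\xi$ be an equal mixture of two components.

- In the first, $\xi=(U,B)$, where $U$ is uniform on $[-3,3]$ and $B$ is an independent fair sign.
- In the second, $\xi=(W,1)$. If $p<2$, then $W$ has distribution function $w^{2-p}$ on $[0,1]$. If $p\ge2$, then $W=0$.

The first two derivatives of $F_U^{(k)}$ lie between positive constants on $[-2,2]$. So the first component contributes $\asymp\tau^2$ to $g_\eta$. The contribution of the second is nonnegative at $\eta=0$, and nonpositive for all $\eta$ if $\tau\ge0$. Hence $\gamma\ge c\tau^2$, $k$qdc holds with $\sigma=0$, and $v=0$. Below, $\tau\ge0$ and $\varepsilon,\beta>0$ are small.

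1. For $(\xi+(\varepsilon,0),Y)$ we get $\tilde\gamma\le C\tau^2-c\varepsilon$. Thus $\tilde v\le-c\sqrt\varepsilon$, while $d\le\varepsilon$. The exponent $\frac12$ in (a) is optimal for every $k$.
2. For $\tilde\xi=\xi+(0,\varepsilon)$ we get $\tilde\gamma\le C\tau^2-c\varepsilon\tau$, so $\tilde v\le-c\varepsilon$. The exponent in (b) cannot exceed $1$.
3. Let $p<2$. Replace $W$ by $-\beta$ on $\{W\le\beta\}$, and take $\tilde Y=\tilde\xi_1$. Then $\ell_p(\xi,\tilde\xi)\le2\beta^{2/p}$. For $\tau\le\beta/2$ the moved mass contributes at most $-c\beta^{2-p}\beta^{p-1}\tau$ to every $\tilde g_\eta$. So $\tilde\gamma\le C\tau^2-c\beta\tau$ and $\tilde v\le-c\beta$. The exponent $(k-1)/2$ in (b) is optimal for $2\le k<3$.

## 8. Conclusions

- The stability theorem extends to the unrelaxed dominance constraint under the quadratic dominance condition. The suitable distance is determined by the lower tail of the benchmark.
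- For attainable benchmarks, Lipschitz stability survives a vanishing margin: for $k\ge3$ on intervals and under (P), and for all $k\ge2$ in $\ell_\infty$ under (H).
- Necessity of $k$qdc and optimality of the exponents were shown only on compact intervals.
- Orders $k<2$ are not treated. Neither are empirical approximations of the unrelaxed model, since empirical measures of unbounded data need not converge in $\ell_Y$.
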